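# Error asymptotics for an upwind discretization of the planar eikonal equation with the Soner boundary condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the fast marching discretization of the eikonal equation with a point source and the Soner boundary condition in a bounded planar Lipschitz domain with piecewise $C^2$ boundary. For Lipschitz slowness functions, Deckelnick, Elliott and Styles bounded its error by $Ch^{1/2}$. We show that the scheme underestimates the arrival time by at most $Ch\log^2(1/h)$, which is optimal up to the logarithms, and overestimates it by at most $Ch^{2/3}$. If the slowness is also piecewise $C^1$ with $C^2$ interfaces, we prove that the error divided by $h^{2/3}$ converges at every point. The limit is the integral of an explicit Airy eigenvalue along an optimal path, minimised over all optimal paths. In this case Richardson extrapolation removes the leading error.

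**Mathematics Subject Classification** 49L25 · 65N06 · 65N15

## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with piecewise $C^2$ boundary $\Gamma$ and let $x_0\in\Omega$. Throughout, the slowness $a:\bar\Omega\to[A_m,A_M]$, $A_m>0$, is Lipschitz continuous. The travel time along a path $\gamma$ is $L(\gamma)=\int_\gamma a\,ds$, and $d(y,z)$ denotes its minimum over all paths from $y$ to $z$ in $\bar\Omega$. The first arrival time $u=d(x_0,\cdot)$ is the viscosity solution, in the sense of Soner [15], of
$$|\nabla u|=a\ \text{ in }\Omega\setminus\{x_0\},\qquad u(x_0)=0,\qquad \nabla u\cdot n_\Gamma\ge0\ \text{ on }\Gamma, \tag{1.1}$$
where $n_\Gamma$ is the outer normal. In their work on recovering $a$ from arrival times, Deckelnick, Elliott and Styles [8] approximate (1.1) by an upwind scheme, which is solved by fast marching [13]. Their Theorem 2.6 states that its solution $U$ satisfies $|U-u|\le C\sqrt h$.

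The exponent $1/2$ goes back to Crandall and Lions [7] and is also obtained for related solvers in [12, 14]. Better rates are known under further hypotheses. Zhao [16] has $O(h\log(1/h))$ for distance functions without obstacles. Akian and Liu [1] obtain first order for a semi-Lagrangian scheme under semiconcavity assumptions, allowing particular state constraints. Basti and Camilli [2] obtain first order in $L^1$ on the torus for semiconcave data. For the vanishing viscosity method with uniformly convex Hamiltonian and semiconcave data, the rate $\varepsilon\log(1/\varepsilon)$ is proved in [5, 6]. These improvements cover neither a general Lipschitz slowness nor paths that follow a curved obstacle.

Our aim is to determine the error of the scheme in [8]. After preparations in Sect. 2, we show in Sect. 3 that
$$-Ch\log^2(1/h)\le U-u\le Ch^{2/3}. \tag{1.2}$$
Thus the scheme is almost first order accurate from below, without any semiconcavity or semiconvexity of $a$. In Sect. 4 we suppose that $a$ is piecewise $C^1$ with $C^2$ interfaces, as are the piecewise linear functions used in the computations of [8]. We then prove at every point $x$ that
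$$U=u+h^{2/3}w+o(h^{2/3}),\qquad w(x)=\min_\gamma\int_\gamma\Lambda\,ds. \tag{1.3}$$
The minimum is taken over the optimal paths from $x_0$ to $x$, which need not be unique or nondegenerate. The function $\Lambda\ge0$ is explicit and is supported on the boundary and the interfaces. Sect. 5 contains examples and consequences. All results are restricted to two dimensions, and we give no rate for the remainder in (1.3).

Several ideas come from earlier work. The lower bound in (1.2) uses the adjoint method of Evans [9], applied to schemes in [2, 3], together with an entropy estimate for the adjoint state, as in [5]. Here the numerical viscosity depends on the direction of propagation and vanishes along the axes. We therefore weight the entropy by this viscosity and show that the weight is almost conserved by the adjoint flow. Airy corrections along concave boundaries are known for diffusions: see Hsu [11] for the heat kernel and Ferrari and Spohn [10] for constrained Brownian motion. Formula (1.3) is a counterpart for a nonlinear difference scheme. The exponent $2/3$ also occurs in the work of Caillaud and Chambolle [4] on discrete total variations.

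## 2 The state equation and its discretization

Unless stated otherwise, $c,C>0$ depend only on $\Omega$, $A_m$, $A_M$ and $\operatorname{lip}(a)$, and $h$ is small in terms of these quantities and $x_0$. We abbreviate
$$\ell_h=\log(1/h),\qquad \delta=h^{2/3},\qquad E=\{\pm e_1,\pm e_2\}.$$

### 2.1 Optimal paths

Optimal paths exist, are injective, and will be parametrised by arclength. Since $\Omega$ is Lipschitz, $d(y,z)\le C|y-z|$. Let $\mathcal C$ be the finite set of corners of $\Gamma$, that is, the points near which $\Gamma$ is not $C^2$. Put $r(x)=\min(1,\operatorname{dist}(x,\mathcal C))$. We extend $a$ to $\mathbb R^2$ with the same bounds and Lipschitz constant and set
$$\tilde a=a+M_0\min(1,\operatorname{dist}(\cdot,\Omega)).$$
The unconstrained travel time for $\tilde a$ is denoted by $\tilde d$.

**Lemma 2.1** *For $M_0$ large enough there is $c_0>0$ such that $\tilde d(y,z)=d(y,z)$ whenever $y,z\in\bar\Omega$ and $|y-z|\le c_0r(z)$. An optimal path $\gamma$ satisfies $|(a\gamma')'|\le C$ between its finitely many passages through $\mathcal C$. Moreover $(a\gamma')'=\nabla a(\gamma)$ in any open subset of $\Omega$ in which $a$ is $C^1$.*

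*Proof* Clearly $\tilde d\le d$. Hence a minimiser for $\tilde d(y,z)$ stays within distance $Cc_0r(z)$ of $z$. As there are no cusps, for small $c_0$ the boundary on this scale consists of at most one $C^2$ graph of bounded curvature. The nearest point projection $\Pi$ onto $\bar\Omega$ then has local Lipschitz constant at most $1+C\operatorname{dist}(x,\Omega)$ at $x$. For large $M_0$,
$$a(\Pi x)\,(1+C\operatorname{dist}(x,\Omega))\le\tilde a(x),$$
so projecting the minimiser gives $d\le\tilde d$.

Thus, away from $\mathcal C$, an optimal path is locally an unconstrained minimiser for $\tilde a$. Varying it in a direction $\xi$ of small support gives $|\int a\gamma'\cdot\xi'|\le\operatorname{lip}(\tilde a)\int|\xi|$, and gives the Euler–Lagrange equation where $a$ is $C^1$. □

### 2.2 The scheme

We take $x_0=0$ and recall the construction in [8]. Two points of $\Omega_h=\Omega\cap h\mathbb Z^2$ are neighbours if their distance is $h$. On each lattice edge from $\Omega_h$ to a point outside $\Omega$, a point of $\Gamma$ is selected and made a neighbour of the inner endpoint. Two boundary points are never neighbours. Let $G_h$ be the connected component of $x_0$ in this graph. (Near an acute corner a few points may be cut off, and no solution exists there.) The scheme reads
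$$U(x_0)=0,\qquad H_hU(x):=\Big(\sum_{x'\sim x}\Big[\frac{(U(x)-U(x'))^+}{|x-x'|}\Big]^2\Big)^{1/2}=a(x),\quad x\in G_h\setminus\{x_0\}. \tag{2.1}$$

A point of $G_h\setminus h\mathbb Z^2$ has only one neighbour. Its value exceeds that of the neighbour by $O(h)$, and so it does not enter the equation there. We may therefore delete these points and work on the connected graph $X_h=G_h\cap h\mathbb Z^2$.

We call $V$ a *subsolution* if $H_hV\le a$ on $X_h$, and define
$$d_h(y,z)=\sup\{V(z)-V(y): V\text{ is a subsolution}\}.$$
By monotonicity $d_h(y,\cdot)$ is a subsolution. It satisfies $H_hd_h(y,\cdot)=a$ away from $y$, since otherwise one of its values could be raised. By uniqueness [8, Lemma 2.3], $U=d_h(x_0,\cdot)$.

**Lemma 2.2** (a) *The function $d_h$ satisfies the triangle inequality and $A_m|y-z|\le d_h(y,z)\le C|y-z|$. All points of $\Omega_h$ at distance at least $Ch$ from $\Gamma$ belong to $X_h$.*

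(b) *Let $W=d_h(y,\cdot)$ and $A\subset X_h\setminus\{y\}$. Let $B$ consist of those $x'\notin A$ that have a neighbour $x\in A$ with $W(x')<W(x)$. If $H_hV\le a$ on $A$ and $V\le W$ on $B$, then $V\le W$ on $A$.*

*Proof* (a) The triangle inequality is immediate, and linear functions of slope $A_m$ give the lower bound. For the remaining claims it suffices to construct paths in the graph of length at most $C|y-z|$.

Call a point of $\Omega_h$ deep if its distance from $\Gamma$ exceeds a large fixed multiple of $h$. Two deep points are joined by a curve of length at most $C|y-z|$ that keeps distance $2h$ from $\Gamma$: shift a curve in $\bar\Omega$ along an inward Lipschitz vector field. Such a curve can be followed by a lattice path.

A point of $\Omega_h$ at distance more than $Ch$ from $\mathcal C$ reaches a deep point in boundedly many steps, along the coordinate direction closest to the inner normal. A boundary vertex has a neighbour in $\Omega_h$. The remaining vertices are bounded in number, so by connectedness they too reach a deep point in boundedly many steps.

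(b) Let $0<\theta<1$. If the maximum of $\theta V-W$ over $A\cup B$ were attained at $x\in A$, then $a(x)=H_hW(x)\le\theta H_hV(x)<a(x)$. So it is attained in $B$, and we let $\theta\to1$. □

### 2.3 Splitting of discrete travel times

The triangle inequality for $d_h$ can almost be reversed by a suitable choice of the intermediate point.

**Lemma 2.3** *Let $y,z\in X_h$ and $h\le R\le|y-z|$. There is $z'\in X_h$ with $R\le|z'-z|\le R+h$ such that*
$$d_h(y,z')+d_h(z',z)\le d_h(y,z)+Ch\ell_h.$$

*Proof* Enumerate the vertices in this annulus as $z_j$. There are at most $Ch^{-2}$ of them. Put $V_j=d_h(y,z_j)+d_h(z_j,\cdot)$, $T=A_Mh$ and
$$V=-T\log\sum_je^{-V_j/T}.$$
Fix $x$ and let $w_j=e^{(V(x)-V_j(x))/T}$, so that $\sum w_j=1$. For a neighbour $x'$ we have $t_j:=(V_j(x)-V_j(x'))^+/T\in[0,1]$. Since $t\mapsto e^{\sqrt t}$ is concave on $[0,1]$,
$$e^{(V(x)-V(x'))/T}\le\sum_jw_je^{t_j}\le\exp\Big(\big(\textstyle\sum_jw_jt_j^2\big)^{1/2}\Big).$$
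Hence $(H_hV(x))^2\le\sum_jw_j(H_hV_j(x))^2\le a(x)^2$, and $V$ is a subsolution. As $V(z_j)\le d_h(y,z_j)$, Lemma 2.2(b) with $A=\{x:|x-z|<R\}$ gives $V(z)\le d_h(y,z)$. Finally, $V\ge\min_jV_j-Ch\ell_h$. □

## 3 Error estimate

### 3.1 A lower bound from the discrete adjoint equation

**Proposition 3.1** *For all $y,z\in X_h$ we have $\tilde d(y,z)\le d_h(y,z)+Ch\ell_h$.*

*Proof* Let $z\ne y$. Define $V$ like $d_h(y,\cdot)$, but on the full lattice and with slowness $\tilde a$. Its restriction to $X_h$ is a subsolution, so $V(z)\le d_h(y,z)$. We divide lengths and times by $h$ and write $a$ for the rescaled $\tilde a$. The lattice is now $\mathbb Z^2$, $\operatorname{lip}(a)\le Ch$ and $V(z)\le C/h$. We must show that $\tilde d(y,z)\le V(z)+C\ell_h$.

*Step 1: the adjoint state.* For $e\in E$ put
$$p_e(x)=(V(x)-V(x-e))^+,\qquad \hat p_e(x)=p_e(x+e),\qquad p=(p_e)_{e\in E},\qquad P=\sum_ep_e\,e.$$
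Then $|p|=a$ away from $y$, and $p(y)=0$.

Place a unit mass at $z$. Visit the lattice points in decreasing order of $V$, and pass the mass at $x\neq y$ on to the points $x-e$ in proportion to $p_e(x)$. Only the $O(h^{-2})$ points with $V\le V(z)$ are involved, and all mass ends at $y$. Write the mass passed from $x$ to $x-e$ as $m_e(x)=\rho(x)p_e(x)$, with $\rho(y)=0$. Then $0\le\rho\le C$, $\rho(z)\ge c$, and
$$j_e(x):=m_e(x+e)-m_e(x)\qquad\text{satisfies}\qquad\sum_ej_e=1_{\{y\}}-1_{\{z\}}. \tag{3.1}$$
This is the adjoint equation of [8, Sect. 3.3] with a point datum. Set
$$\langle F\rangle=\sum_x\rho(x)F(x),\qquad \mathcal LF(x)=\sum_ep_e(x)(F(x)-F(x-e)).$$
Summation by parts gives
$$\langle\mathcal LF\rangle=F(z)-F(y). \tag{3.2}$$
In particular $\langle a^2\rangle=V(z)$, so $\langle1\rangle\le C/h$.

For $v\in\mathbb Z^2$ with $|v|\le3$, the function $F=V(\cdot+v)-V$ is bounded by $C$. At $x\ne y$ it satisfies
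$$\mathcal LF(x)\le p(x)\cdot(p(x+v)-p(x))\le Ch-\tfrac12|p(x+v)-p(x)|^2.$$
Thus $\langle|p(\cdot+v)-p|^2\rangle\le C$. Defining
$$\omega(x)=\max_{|v|\le2}|p(x+v)-p(x)|,\qquad\eta=h+\omega^2,\qquad N(x)=\eta(x)\max_{|v|\le1}\rho(x+v),$$
we deduce
$$\sum_xN(x)\le C. \tag{3.3}$$

*Step 2: an almost conserved weight.* Let $\pi_i=p_{e_i}+p_{-e_i}$ and
$$g=\pi_1\pi_2(\pi_1+\pi_2)/a^2.$$
Fix a small $\varepsilon\in(0,\frac12)$. In the rest of this proof $c$ and $C$ may depend on $\varepsilon$, but the constants in $O(\varepsilon)$ do not. We claim that at every $x$
$$|\mathcal Lg|\le C\eta,\qquad\Big|\sum_ep_e\,e\cdot(P(x)-P(x-e))-g\sum_e(p_e(x)-p_e(x-e))\Big|\le C\eta. \tag{3.4}$$

Call $x$ *regular* if $\omega(x)<\varepsilon\min(\pi_1(x),\pi_2(x))$. At such a point we may assume, after reflecting the axes, that $p_i:=p_{e_i}>\omega$ for $i=1,2$. Then $p_1,p_2>0$ within distance 2 of $x$. Hence $p_{-e_1}=p_{-e_2}=0$ at $x$ and its four neighbours. Also $\hat p_i=(1+O(\varepsilon))p_i$.

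Write $D_iF=F(x)-F(x-e_i)$ and $b=D_1p_2=D_2p_1$. Differencing $|p|^2=a^2$ gives
$$\mathcal Lp_1=p_1D_1p_1+p_2b=O(\eta),\qquad\mathcal Lp_2=p_1b+p_2D_2p_2=O(\eta).$$
The first part of (3.4) follows by Taylor expansion of $g$. Since $g/p_i$ is bounded, these relations also show that both $\sum_ip_iD_ip_i$ and $g\sum_iD_ip_i$ equal $-(p_1+p_2)b+O(\eta)$. This is the second part.

If $x$ is not regular, then $g\le C\omega(x)$ at $x$ and its neighbours. So (3.4) follows once we know that
$$p_e(x)\,|p(x)-p(x-e)|\le C\eta(x),\qquad e\in E. \tag{3.5}$$
This is trivial for $\omega\ge c$. For $\omega<c$, with $c$ small, $y$ is not within distance 2 of $x$. By symmetry we may assume $\pi_2(x)\le C\omega$ and $p_{e_1}(x)\ge A_m/2$. At $x$ and its neighbours we then have
$$p_{\pm e_2}\le C\omega,\qquad p_{-e_1}=0,\qquad p_{e_1}=a+O(\omega^2). \tag{3.6}$$
This proves (3.5) for $e\ne e_1$. For $e=e_1$ we use that differences commute, so that for all $e'\in E$
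$$|p_{e'}(x)-p_{e'}(x-e_1)|\le|p_{e_1}(x)-p_{e_1}(x-e')|\le C\eta.$$

*Step 3: the weighted entropy.* Where $\rho>0$, put $\lambda_e(x)=\rho(x+e)/\rho(x)$. We use (3.2) with $F=g\log\rho$ on $\{\rho>0\}$ and $F=0$ elsewhere. Since $g(y)=0$, this gives
$$\Big\langle g\sum_e\hat p_e\lambda_e\log\lambda_e\Big\rangle=F(z)-\langle\log\rho\;\mathcal Lg\rangle\le C\ell_h.$$
In the last step we used (3.3) and (3.4) where $\rho\ge h^2$, and $\rho|\log\rho|\le Ch^2\ell_h$ at the other $O(h^{-2})$ points of the support.

By (3.1), $\sum_e\hat p_e\lambda_e=\sum_ep_e$ for $x\ne z$. With $f(t)=t\log t-t+1\ge0$ we obtain
$$Z:=\Big\langle g\sum_e(\hat p_e-p_e)\Big\rangle\ge\Big\langle g\sum_e\hat p_ef(\lambda_e)\Big\rangle-C\ell_h. \tag{3.7}$$

At a regular point $x\ne z$ with $\rho(x)>0$ we have $j_1=-j_2$, in the coordinates of Step 2. There we set
$$j=|j_1|,\qquad\lambda=\max(1,\lambda_1,\lambda_2),\qquad S=\frac{p_1+p_2}a\ge1,\qquad J=\frac{S^2j^2}{\rho(\lambda+2)}.$$
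At all other points we set $J=0$. We combine the inequality $f(t)\ge\frac32(t-1)^2/(t+2)$, familiar from the proof of Pinsker's inequality, with the relations
$$\rho\hat p_i(\lambda_i-1)=j_i+O(\rho\omega),\qquad g/p_1+g/p_2=S^2.$$
They give $\rho g\sum_e\hat p_ef(\lambda_e)\ge(\frac32-O(\varepsilon))J-CN$. Therefore
$$Z\ge\big(\tfrac32-O(\varepsilon)\big)\sum_xJ-C\ell_h. \tag{3.8}$$

Next, summation by parts, (3.3) and (3.4) yield
$$\begin{aligned}\sum_{x,e}j_e\,e\cdot P&=-\Big\langle\sum_ep_e\,e\cdot(P-P(\cdot-e))\Big\rangle\\&\le-Z-\sum_{x,e}\big((\rho g)(x+e)-(\rho g)(x)\big)(\hat p_e-p_e)(x)+C.\end{aligned}$$
A point that is not regular contributes at most $CN$ in modulus to the last sum, and $z$ contributes $O(1)$. At the other points only $e=e_1,e_2$ occur. Writing $\rho g=m_i\,(g/p_i)$, we see that their contribution is at most $Cj\omega+CN\le\varepsilon J+CN$ in modulus, and is zero if $\rho(x)=0$. With (3.8) we conclude that
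$$\frac12\sum_{x,e}j_e\,e\cdot P\le-\big(\tfrac34-O(\varepsilon)\big)\sum_xJ+C\ell_h. \tag{3.9}$$

*Step 4: a continuous flow.* Let $Q=[-\frac12,\frac12]^2$. Consider the Raviart–Thomas field given at $x+\xi$, $\xi\in Q$, by
$$\sum_e\big(m_e(x)+(\tfrac12+\xi\cdot e)j_e(x)\big)e.$$
Its normal components are continuous, and its divergence is $1_{y+Q}-1_{z+Q}$. Convolve it with the probability density $K_0$ proportional to $e^{-\varepsilon|\xi|}$, and call the result $M$. Testing against $\tilde d(y,\cdot)$, whose gradient has modulus at most $a$, gives
$$\tilde d(y,z)\le\int a|M|+C. \tag{3.10}$$

Put $K=1_Q*K_0$ and $K_e=((\frac12+\xi\cdot e)1_Q)*K_0$. Then $\int K=1$ and $\int K_e=\frac12$. Pointwise, $K_e=(\frac12+O(\varepsilon))K$ and $K(\cdot-e)=(1+O(\varepsilon))K$.

For each $x'$, let $\theta(\cdot,x')$ be the uniform probability distribution on the set consisting of $x'$ and the points $x'-e$ with $p_e(x')>0$. Then $M=\sum_xM_x$, where
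$$M_x=\sum_{x'}\theta(x,x')\rho(x')P(x')K(\cdot-x')+\sum_ej_e(x)\,e\,K_e(\cdot-x).$$
We claim that for $x\ne z$
$$\int a|M_x|\le\sum_{x'}\theta(x,x')\rho(x')a(x')^2+\frac12\sum_ej_e\,e\cdot P(x)+\big(\tfrac35+O(\varepsilon)\big)J+CN. \tag{3.11}$$

This is trivial if $\omega\ge c$, which includes $x=y$. If $x\ne y$ and $\rho(x)=0$, then $M_x$ and all $j_e(x)$ vanish. In the other cases let $\tau=P(x)/|P(x)|$ and let $n\perp\tau$ be a unit vector. Note that $|P(x)|=a(x)+O(\omega^2)$ and $|P(x')|\le a(x')$. Replacing $a$ by $a(x)$ on the left of (3.11) costs $CN$, and $a(x)\int\tau\cdot M_x$ is bounded by the first two terms on the right plus $CN$. It remains to estimate
$$|M_x|-\tau\cdot M_x\le\frac{(n\cdot M_x)^2}{2\,\tau\cdot M_x}, \tag{3.12}$$
which holds wherever $\tau\cdot M_x>0$. We abbreviate $K=K(\cdot-x)$.

Suppose that $x$ is not regular, and let $\bar\rho=\max\{\rho(x'):\theta(x,x')>0\}$. By (3.6) and (3.1), $|j_e|\le C\bar\rho\omega$ for all $e$. Thus $|n\cdot M_x|\le C\bar\rho\omega K$ and, as $\omega$ is small, $\tau\cdot M_x\ge c\bar\rho K$. So (3.12) contributes at most $CN$.

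Suppose that $x$ is regular. Then $\theta(x,x')=\frac13$ for $x'=x,\,x+e_1,\,x+e_2$, and $\theta(x,x')=0$ otherwise. By symmetry let $j=j_2\ge0$. From $j=\rho(\lambda_2\hat p_2-p_2)$ we get
$$\lambda_1+\lambda_2\ge\lambda-O(\varepsilon),\qquad j\le a\rho\tau_2(\lambda-1)+O(\varepsilon)\rho\lambda.$$
Since $\tau_2(\tau_1-\tau_2)\le\frac14$, it follows that
$$\begin{aligned}\frac{\tau\cdot M_x}K&=\frac{a\rho}3(1+\lambda_1+\lambda_2)-\frac j2(\tau_1-\tau_2)+O(\varepsilon)\rho\lambda\\&\ge a\rho\Big(\frac{1+\lambda}3-\frac{\lambda-1}8-O(\varepsilon)\lambda\Big)\ge\Big(\frac5{24}-O(\varepsilon)\Big)a\rho(\lambda+2).\end{aligned}$$
As $|n_1-n_2|=S$, we also have
$$\Big(\frac{n\cdot M_x}K\Big)^2\le\big(\tfrac14+O(\varepsilon)\big)S^2j^2+C(\rho\lambda\omega)^2.$$
Inserting these bounds into (3.12) proves (3.11).

We now sum (3.11) over $x$. The point $z$ contributes $O(1)$. Using $\langle a^2\rangle=V(z)$, (3.3), (3.9) and (3.10), we find
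$$\tilde d(y,z)\le V(z)+\big(\tfrac35-\tfrac34+O(\varepsilon)\big)\sum_xJ+C\ell_h.$$
The bracket is negative for small $\varepsilon$. □

### 3.2 Averaging along a path

Let $\gamma:I\to\bar\Omega$ be parametrised by arclength on a compact interval. A probability density $\varphi\in C_c^\infty(\mathbb R^2)$ is *admissible* along $\gamma$ if there is $c_\varphi>0$ with
$$B_{c_\varphi t}(\gamma(s)+t\zeta)\subset\Omega\qquad\text{for }s\in I,\ \zeta\in\operatorname{supp}\varphi,\ 0<t<c_\varphi.$$
By the uniform cone property, $\bar\Omega$ is covered by finitely many open balls, each with one density that is admissible along all paths in that ball. We call these the *standard densities*.

For a unit vector $\tau$ let
$$F(\tau,\varphi)=\frac18\int_{\{\varphi>0\}}\frac{(\tau_1|\tau_2|\,\partial_1\varphi-|\tau_1|\tau_2\,\partial_2\varphi)^2}\varphi\,d\zeta.$$
This is finite because $|\nabla\varphi|^2\le2\|D^2\varphi\|_\infty\varphi$. We write $I_h$ for bilinear interpolation and $a'(x;\zeta)$ for one-sided directional derivatives.

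**Lemma 3.2** *Let $\varphi$ be admissible along $\gamma$, let $\beta\in C^1(I)$ be positive, and let $V$ be a subsolution. For small $h$ the function*
$$v(s)=\int I_hV(\gamma(s)+\delta\beta(s)\zeta)\,\varphi(\zeta)\,d\zeta$$
*satisfies $v'\le a(\gamma)+\delta R_h$ a.e., where $|R_h|$ is bounded in terms of the data, $\varphi$ and $\beta$. At a.e. $s$ at which the directional derivatives of $a$ exist,*
$$R_h\to\beta\int a'(\gamma;\zeta)\varphi\,d\zeta+\beta'a\gamma'\cdot\int\zeta\varphi\,d\zeta+\beta^{-2}aF(\gamma',\varphi)\qquad\text{as }h\to0. \tag{3.13}$$

*Proof* Fix $s$, and put $x=\gamma+\delta\beta\zeta$ and $\epsilon=h/(\delta\beta)$. Note that $\epsilon^2=\delta/\beta^2$. All points involved have distance much larger than $h$ from $\Gamma$. We have
$$v'=\int\nabla I_hV(x)\cdot Y(\zeta)\,d\zeta,\qquad Y=(\gamma'+\delta\beta'\zeta)\varphi.$$
Let $\bar V(x)$ be the value of $V$ at the nearest lattice point, so that $I_hV$ is the mean of $\bar V$ over a centred square of side $h$. Let $\bar Y_i$ be the mean of $Y_i$ over a centred segment of length $\epsilon$ perpendicular to $e_i$. Put $T_e(\zeta)=(e\cdot\bar Y(\zeta-\epsilon e/2))^+$. A change of variables and the Cauchy–Schwarz inequality give
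$$v'=\sum_{e\in E}\int\frac{\bar V(x)-\bar V(x-he)}h\,T_e\,d\zeta\le\int(a(x)+Ch)|T|\,d\zeta.$$
The vector $b=((e\cdot\gamma')^+)_{e\in E}$ has length one. We split $|T|=b\cdot T+(|T|-b\cdot T)$.

In $b_eT_e$ the positive part matters only if $b_e\le C\delta$, so omitting it costs $O(\delta^2)$. Moving the shifts and means onto the Lipschitz function $a$ costs $O(h)$. Hence
$$\int a(x)\,b\cdot T\,d\zeta=\int a(\gamma+\delta\beta\zeta)(1+\delta\beta'\gamma'\cdot\zeta)\varphi\,d\zeta+O(h).$$
This accounts for $a(\gamma)$ and the first two terms of (3.13).

Next, $T-\varphi b$ has components $-\frac\epsilon2b_e\partial_e\varphi+O(\epsilon^2)$, so its modulus is at most $C(\epsilon\sqrt\varphi+\epsilon^2)$. Treating the cases $\varphi\le\epsilon^2$ and $\varphi>\epsilon^2$ separately, we get
$$0\le|T|-b\cdot T\le\min\big(2|T-\varphi b|,\ 4|T-\varphi b|^2/\varphi\big)\le C\epsilon^2.$$
Where $\varphi>0$, Taylor expansion shows that $\epsilon^{-2}(|T|-b\cdot T)$ tends to the integrand of $F(\gamma',\varphi)$, including the factor $\frac18$. At a.e. zero of $\varphi$ the first and second derivatives of $\varphi$ vanish, and the limit is zero. The supports are uniformly bounded, so dominated convergence gives the last term of (3.13). □

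### 3.3 The uniform bounds

**Theorem 3.3** *Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with piecewise $C^2$ boundary, and let $a:\bar\Omega\to[A_m,A_M]$ be Lipschitz continuous. For all sufficiently small $h$ the solution of (2.1) satisfies*
$$-Ch\log^2(1/h)\le U(x)-u(x)\le Ch^{2/3},\qquad x\in G_h.$$
*The same bounds hold for $d_h(y,z)-d(y,z)$, $y,z\in X_h$. If $\Gamma$ is $C^2$, then $\log^2(1/h)$ may be replaced by $\log(1/h)$.*

*Proof* It suffices to consider $d_h-d$. Divide an optimal path from $y$ to $z$ into boundedly many pieces, each with an admissible standard density. On each piece apply Lemma 3.2 with $V=d_h(y,\cdot)$ and $\beta=1$. By Lemma 2.2(a), $v(s)$ differs by at most $C\delta$ from the value of $V$ at a vertex nearest to $\gamma(s)$. Adding up gives the upper bound.

For the lower bound put $z_0=z$ and
$$R_k=\max\big(\tfrac12c_0r(z_k),\,C_1h\ell_h\big).$$
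If $|z_k-y|\ge R_k$, obtain $z_{k+1}$ from Lemma 2.3 applied to $y,z_k,R_k$. Otherwise put $z_{k+1}=y$ and stop. For large $C_1$, every step except the last satisfies
$$d_h(y,z_{k+1})\le d_h(y,z_k)-\tfrac12A_mR_k. \tag{3.14}$$
Hence there are boundedly many steps with $r(z_k)=1$.

If $r(z_k)<1$ and $R_k\in[R,2R)$, then $z_k$ lies within $CR$ of a corner. On such a ball $d_h(y,\cdot)$ oscillates by at most $CR$, so by (3.14) there are boundedly many of these steps too. Summing over dyadic $R$, the total number of steps is $O(\ell_h)$. It is $O(1)$ if there are no corners.

Each step satisfies $d(z_{k+1},z_k)\le d_h(z_{k+1},z_k)+Ch\ell_h$. This is trivial if $R_k=C_1h\ell_h$, and otherwise follows from Lemma 2.1 and Proposition 3.1. Each use of Lemma 2.3 costs a further $Ch\ell_h$. Summation and the triangle inequality for $d$ finish the proof. □

## 4 The leading term of the error

### 4.1 The coefficient

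In this section we also assume:

**(A)** There is a set $\Sigma$ with $\Gamma\subset\Sigma\subset\bar\Omega$, consisting of finitely many compact $C^2$ arcs that meet only at their endpoints, such that $a\in C^1(\Omega\setminus\Sigma)$. Away from the set $\Sigma_0$ of endpoints, $\nabla a$ extends continuously to $\Sigma$ from each side that lies in $\Omega$.

Near a point of $\Sigma\setminus\Sigma_0$, let $\sigma(s)$ be an arclength parametrisation of $\Sigma$. Write $\tau=\sigma'$, let $n$ be a unit normal, and define the curvature $\kappa$ by $\sigma''=\kappa n$. We use the coordinates $x=\sigma(s)+tn(s)$. Then $t$ is $C^2$, $\nabla s=\tau/(1-\kappa t)$, and $D^2t(\tau,\tau)=-\kappa$ on $\Sigma$. Put
$$\alpha_\pm=a'(\sigma;\pm n)\mp a\kappa,\qquad q(t)=\alpha_+t^++\alpha_-t^-,$$
where $t^\pm=\max(\pm t,0)$, and where $\alpha_\pm=+\infty$ if $\pm n$ points out of $\Omega$. To first order, $q(t)$ is the additional time per unit length needed to travel parallel to $\Sigma$ at offset $t$.

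If $\alpha_+,\alpha_->0$, let
$$\mu(\alpha_+,\alpha_-)=\inf\Big\{\int(\psi'^2+q\psi^2)\,dt:\ \psi\in C_c^\infty(\mathbb R),\ \int\psi^2\,dt=1\Big\}.$$
When one coefficient is infinite, $\psi$ is to be supported in the opposite open half-line. If $\min(\alpha_+,\alpha_-)\le0$, let $\mu=0$. In particular
$$\mu(\alpha,\infty)=2.338\ldots\,\alpha^{2/3},\qquad\mu(\alpha,\alpha)=1.018\ldots\,\alpha^{2/3},$$
the constants being the moduli of the first zeros of $\mathrm{Ai}$ and $\mathrm{Ai}'$. We define
$$\nu(\tau)=|\tau_1\tau_2|(|\tau_1|+|\tau_2|),\qquad\Lambda=\Big(\frac{a\,\nu(\tau)^2}2\Big)^{1/3}\mu(\alpha_+,\alpha_-)\quad\text{on }\Sigma\setminus\Sigma_0, \tag{4.1}$$
and $\Lambda=0$ elsewhere. The function $\Lambda$ is bounded, and it is continuous on the relatively open subset $\Sigma_+=\{\Lambda>0\}$ of $\Sigma$. By scaling, on $\Sigma_+$ it is the lowest eigenvalue of $-\frac12a\nu^2\frac{d^2}{dt^2}+q$.

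### 4.2 Travel along $\Sigma_+$

**Lemma 4.1** *Let $\xi=\sigma(0)\in\Sigma_+$ and $\varepsilon>0$. There is $s_0>0$ with the following properties.*

(a) *The only optimal path between two points of $\sigma([-s_0,s_0])$ is the arc of $\sigma$ between them.*

(b) *If $-s_0\le s_1<s_2<s_3<s_4\le s_0$, and $y_i^h\in X_h$ tend to $\sigma(s_i)$ as $h\to0$, then*
$$\sum_{i=1}^3d_h(y_i^h,y_{i+1}^h)\ge d(y_1^h,y_4^h)+\delta(\Lambda(\xi)-2\varepsilon)(s_3-s_2)-o(\delta).$$

*Proof* Let $a_0,\nu_0,q$ denote $a,\nu,q$ at $\xi$, and put $\Phi(x)=\int_0^{s(x)}a(\sigma)$. As $x\to\xi$ in $\bar\Omega$,
$$a-|\nabla\Phi|=a-\frac{a(\sigma(s))}{1-\kappa t}=q(t)+o(|t|). \tag{4.2}$$
So $|\nabla\Phi|\le a$ near $\xi$, with equality only on $\Sigma$. Optimal paths between points close to $\xi$ stay close to $\xi$. This proves (a), and shows that $d(y,z)\ge\Phi(z)-\Phi(y)$ for such points.

*Step 1: a subsolution.* For large $R$ let
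$$q_R=\min\big((1-1/R)q,\ R|t|,\ R\big).$$
The operator $-\frac12a_0\nu_0^2\frac{d^2}{dt^2}+q_R$ has a lowest eigenvalue $\lambda\le\Lambda(\xi)$, with eigenfunction $\psi>0$. As $R\to\infty$ we have $q_R\uparrow q$, and the normalised eigenfunctions are bounded in $H^1$ and tight in $L^2$. Hence $\lambda\to\Lambda(\xi)$. Fix $R$ with $\lambda\ge\Lambda(\xi)-\varepsilon$.

Outside a compact set $\psi$ is an exponential on each side. Thus $W=-a_0\nu_0\log(\psi/\psi(0))$ has bounded derivatives of orders one to three, and
$$\lambda+\frac{W'^2}{2a_0}-\frac{\nu_0}2W''=q_R. \tag{4.3}$$
Choose a neighbourhood $\mathcal N$ of $\xi$ so small that in $\mathcal N\cap\bar\Omega$:

- $|\tau_1\tau_2|$ is bounded away from zero;
- $a-|\nabla\Phi|\ge(1-\frac1{2R})q(t)$;
- replacing $a_0,\nu_0$ by $|\nabla\Phi|,\nu(\tau)$ changes the left side of (4.3) by at most $\varepsilon/2$.

For $\chi\in C_c^\infty(s_2,s_3)$ with $0\le\chi\le1$, define
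$$V=\Phi+\delta\int_0^s(\lambda\chi-\varepsilon)+h\chi(s)W(t/\delta).$$
Along an edge $\nabla\Phi$ varies by $O(h)+o(1)|t|$, and $h|W(t/\delta)|\le Ch^{1/3}|t|$. Taylor expansion therefore gives, uniformly in $\mathcal N$ as $h\to0$,
$$\begin{aligned}\frac{V(x)-V(x-he)}h={}&\big(|\nabla\Phi|+\delta(\lambda\chi-\varepsilon)\big)\tau\cdot e+h^{1/3}\chi W'\,n\cdot e\\&-\frac\delta2\chi W''(n\cdot e)^2+o(1)(\delta+|t|).\end{aligned}$$
Only the two directions with $\tau\cdot e>0$ can contribute to $H_hV$, and for these $\sum(\tau\cdot e)(n\cdot e)^2=\nu(\tau)$. Missing neighbours only decrease $H_hV$. Using $\chi^2\le\chi$ and (4.3), we obtain
$$\begin{aligned}H_hV&\le|\nabla\Phi|+\delta\Big(\lambda\chi-\varepsilon+\frac{\chi^2W'^2}{2|\nabla\Phi|}-\frac{\nu(\tau)}2\chi W''\Big)+o(1)(\delta+|t|)\\&\le|\nabla\Phi|+(1-1/R)q(t)-\tfrac12\varepsilon\delta+o(1)(\delta+|t|).\end{aligned}$$
Since $\alpha_\pm>0$, it follows that $H_hV\le a$ on $X_h\cap\mathcal N$ for small $h$.

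For small $s_0$, the set $A=\{0<d_h(y_2^h,\cdot)\le d_h(y_2^h,y_3^h)\}$ lies in $\mathcal N$ by Lemma 2.2(a). Apply Lemma 2.2(b) to $V-V(y_2^h)$, with $B=\{y_2^h\}$. As $\int\chi$ can be taken arbitrarily close to $s_3-s_2$, we get
$$d_h(y_2^h,y_3^h)\ge\Phi(y_3^h)-\Phi(y_2^h)+\delta(\Lambda(\xi)-2\varepsilon)(s_3-s_2)-o(\delta). \tag{4.4}$$

*Step 2: the outer pieces.* Let $\gamma_h$ be an optimal path from $y_1^h$ to $y_2^h$. By (a) and Lemma 2.1, these paths converge in $C^1$ to $\sigma|_{[s_1,s_2]}$. We claim that $\gamma_h$ meets $\Sigma$ for small $h$. Otherwise, along a subsequence, it stays on one side, say $t>0$. The Euler–Lagrange equation then gives, uniformly,
$$(a\gamma_h'\cdot\nabla t)'=\nabla a\cdot\nabla t+a\,D^2t(\gamma_h',\gamma_h')\to\alpha_+>0.$$
This contradicts the uniform convergence $a\gamma_h'\cdot\nabla t\to0$.

Let $\xi_h\in\Sigma$ lie on $\gamma_h$. In the same way, let $\xi_h'\in\Sigma$ lie on an optimal path from $y_3^h$ to $y_4^h$. Then
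$$\begin{aligned}d(y_1^h,y_2^h)&\ge d(y_1^h,\xi_h)+\Phi(y_2^h)-\Phi(\xi_h),\\ d(y_3^h,y_4^h)&\ge\Phi(\xi_h')-\Phi(y_3^h)+d(\xi_h',y_4^h).\end{aligned}$$
By Theorem 3.3, $d$ may be replaced by $d_h$ on the left at a cost of $o(\delta)$. We add (4.4), and use $\Phi(\xi_h')-\Phi(\xi_h)=d(\xi_h,\xi_h')$ and the triangle inequality. This proves (b). □

### 4.3 Convergence of the scaled error

**Theorem 4.2** *In addition to the hypotheses of Theorem 3.3, assume (A). Let $x\in\bar\Omega$, and let $x_h\in G_h$ satisfy $|x_h-x|=O(h)$. Then*
$$\lim_{h\to0}\frac{U(x_h)-u(x_h)}{h^{2/3}}=w(x):=\min\Big\{\int_\gamma\Lambda\,ds:\ \gamma\text{ is an optimal path from }x_0\text{ to }x\Big\},$$
*where $\Lambda$ is given by (4.1). In particular, the minimum is attained.*

*Proof* We may assume $x\ne x_0$ and $x_h\in X_h$.

*Upper bound.* Let $\gamma$ be any optimal path to $x$, and let $y^h(s)$ be a vertex nearest to $\gamma(s)$. Suppose that $I=[s_1,s_2]$ has no corner passage in its interior and that $\varphi$ is admissible along $\gamma|_I$. We claim that
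$$\limsup_{h\to0}\frac{U(y^h(s_2))-U(y^h(s_1))-L(\gamma|_I)}\delta\le\int_I\mathcal E(s,\varphi)\,ds, \tag{4.5}$$
where
$$\mathcal E(s,\varphi)=\int\big[a'(\gamma;\zeta)-(a\gamma')'\cdot\zeta\big]\varphi\,d\zeta+aF(\gamma',\varphi).$$
To see this, use Lemma 3.2 with $\varepsilon\le\beta\le1$, where $\beta=\varepsilon$ at both ends and $\beta=1$ outside a set of measure $\varepsilon^3$. Then $|v(s_i)-U(y^h(s_i))|=O(\varepsilon\delta+h)$. By Lemma 2.1 we may integrate the term containing $\beta'$ by parts. This gives (4.5) up to $O(\varepsilon)$, and we let $\varepsilon\to0$.

Now fix $\varepsilon>0$. For a.e. $s$ we construct a density $\varphi$, admissible near $s$, such that
$$\mathcal E(s,\varphi)<\Lambda(\gamma(s))+\varepsilon. \tag{4.6}$$
If $\gamma(s)\notin\Sigma$, then $\mathcal E=aF(\gamma',\varphi)$ by the Euler–Lagrange equation, and a sufficiently wide $\varphi$ will do.

At a.e. $s$ with $\gamma(s)\in\Sigma$, the first two derivatives of $t\circ\gamma$ vanish. Hence $\gamma'=\pm\tau$ and $\gamma''=\kappa n$, which gives
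$$\mathcal E(s,\varphi)=\int q(\zeta\cdot n)\varphi\,d\zeta+aF(\tau,\varphi).$$
Take $\varphi=R^{-1}\psi(\zeta\cdot n)^2\chi(\zeta\cdot\tau/R)^2$, with $\psi,\chi\in C_c^\infty(\mathbb R)$ of unit $L^2$ norm. On $\Gamma$ we require $\psi$ to be supported in the open inner half-line, which ensures admissibility near $s$. The vector $(\tau_1|\tau_2|,-|\tau_1|\tau_2)$ has normal component $\pm\nu(\tau)$. Therefore, as $R\to\infty$,
$$\mathcal E(s,\varphi)\to\int\big(\tfrac12a\nu^2\psi'^2+q\psi^2\big)\,dt.$$
If $\alpha_\pm>0$, the infimum over $\psi$ is $\Lambda$. If one coefficient is nonpositive, wide functions $\psi$ supported on that side show that the infimum is at most $0$. This proves (4.6).

For fixed $\varphi$, the function $\mathcal E(\cdot,\varphi)$ is bounded near $s$. The two formulae for it are continuous near $s$ relative to $\gamma^{-1}(\Sigma)$ and its complement, respectively. Almost every $s$ is a density point of the one of these sets that contains it, and is a Lebesgue point of $\Lambda\circ\gamma$. For such $s$, all short intervals $I$ centred at $s$ satisfy
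$$\int_I\mathcal E(\cdot,\varphi)\le\int_I(\Lambda\circ\gamma+2\varepsilon).$$
By Vitali's theorem, finitely many disjoint intervals of this kind cover the parameter range up to measure $\varepsilon$. Divide the rest into finitely many intervals on which (4.5) applies with a standard density, so that $\mathcal E\le C$ there. Adding (4.5) over all intervals and letting $\varepsilon\to0$ yields
$$\limsup_{h\to0}\delta^{-1}(U(x_h)-u(x_h))\le\int_\gamma\Lambda\,ds. \tag{4.7}$$

*Lower bound.* Take a sequence $h\to0$ along which the scaled error tends to its lower limit. Starting at $x_h$, apply Lemma 2.3 repeatedly with $y=x_0$ and $R=h^{1/6}$, until a point within distance $R$ of $x_0$ is reached. As in (3.14), this takes $O(h^{-1/6})$ steps. We obtain a chain $x_0=z_0,\dots,z_m=x_h$, with steps of length at most $2R$, such that
$$\sum_kd_h(z_k,z_{k+1})\le U(x_h)+o(\delta). \tag{4.8}$$
By Theorem 3.3, $\sum_kd(z_k,z_{k+1})\to u(x)$. Join consecutive points by optimal paths and parametrise the resulting path proportionally to travel time. A subsequence converges uniformly to an optimal path $\gamma^*$ from $x_0$ to $x$.

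Any finite ordered set of points on $\gamma^*$ is a limit of chain points in the same order. By the triangle inequality, (4.8) remains true when all other intermediate chain points are dropped.

Fix $\varepsilon>0$. Almost every point of the set $\{s:\gamma^*(s)\in\Sigma_+\}$ is an accumulation point of this set from both sides. Near such a point $\gamma^*$ runs along $\Sigma_+$, by Lemma 4.1(a). Vitali's theorem and the continuity of $\Lambda$ on $\Sigma_+$ now provide finitely many disjoint subarcs of $\gamma^*$, with centres $\xi_i$ and lengths $l_i$, such that Lemma 4.1 applies to each of them and
$$\sum_i\Lambda(\xi_i)l_i\ge\int_{\gamma^*}\Lambda\,ds-\varepsilon.$$
On each subarc use Lemma 4.1(b), with $s_1,s_4$ at its ends and $s_2,s_3$ sufficiently close to them. On the finitely many gaps use $d_h\ge d-o(\delta)$ from Theorem 3.3. Then (4.8) and the triangle inequality for $d$ give
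$$U(x_h)\ge u(x_h)+\delta\Big(\int_{\gamma^*}\Lambda\,ds-C\varepsilon\Big)-o(\delta).$$
So the lower limit is at least $\int_{\gamma^*}\Lambda\,ds$. Since (4.7) holds for every optimal path, the limit exists and $\gamma^*$ attains the minimum. □

## 5 Consequences and examples

For $x\in\bar\Omega$, let $U_h(x)$ be the value of the discrete solution at a nearest point of $G_h$.

**Corollary 5.1** *Under the hypotheses of Theorem 4.2, $h^{-2/3}(U_h-u)\to w$ and*
$$\frac{2^{2/3}U_h-U_{2h}}{2^{2/3}-1}-u=o(h^{2/3}).$$
*Both statements hold pointwise on $\bar\Omega$, and in $L^p(\Omega)$ and $L^p(\Gamma)$ for $1\le p<\infty$.*

*Proof* The pointwise statements follow from Theorem 4.2. The scaled errors are uniformly bounded by Theorem 3.3, so dominated convergence applies. □

**Example 5.2** Let $a\equiv1$ and let $\Omega$ be an annulus with inner radius $R$. On the inner circle the two coefficients $\alpha_\pm$ are $1/R$ and $\infty$. An optimal path to a point in the shadow of the hole follows this circle over an interval $\Theta$ of polar angles. Hence
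$$w(x)=2.338\ldots\,(R/2)^{1/3}\min_\Theta\int_\Theta\big(|\sin\theta\cos\theta|\,(|\sin\theta|+|\cos\theta|)\big)^{2/3}\,d\theta,$$
where the minimum runs over the one or two optimal paths. This is positive throughout the open shadow. The error is therefore of exact order $h^{2/3}$ in every $L^p(\Omega)$, $1\le p\le\infty$, although the slowness is constant and the boundary is analytic.

**Example 5.3** Let $\Omega=(-1,1)^2$ and $a(x)=2-x_1$. At $x=(mh,0)$ with $x_1>0$, the scheme gives
$$U(x)\le h\sum_{k=1}^m(2-kh)=u(x)-\tfrac12x_1h.$$
So the power of $h$ in the lower bound of Theorem 3.3 cannot be raised. We do not claim that the logarithms are necessary.

**Remark 5.4** Consider the inverse problem of [8, Sect. 3], on grids from which no points are cut off. The estimate (3.2) of that paper compares the discrete and continuous misfit functionals. Its proof uses only the maximum error of the state and a quadrature error of order $h$. By Theorem 3.3, it therefore holds with $h^{2/3}$ in place of $\sqrt h$. Consequently the selection of a minimiser of least Dirichlet energy in [8, Theorem 3.2] takes place as soon as the regularisation parameter tends to zero more slowly than $h^{2/3}$.
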